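# Fixed-Budget Thresholding Bandits: Adaptive Sampling Beats the Static Oracle on Every Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to divide $T$ noisy samples among $K$ one-sided tests, known as the fixed-budget thresholding bandit problem. The usual benchmark is the static oracle, which knows every gap and fixes its allocation in advance. For Gaussian rewards its error exponent is $1/H$, where $H=\sum_k 2/\Delta_k^2$. The best earlier guarantee for a policy that does not know the gaps is a quarter of this exponent. We give an index policy, HCES, whose exponent is strictly larger than $1/H$ on every sub-Gaussian instance with at least two arms and nonzero gaps. No policy improves on $1/H$ by a uniform factor, so the minimax error at complexity $H$ is $\exp(-(1+o(1))T/H)$. HCES divides the usual evidence statistic of an arm by the fraction of the budget that the arm has not used. We show that standard index policies, which lack this correction, can lose half of the exponent. We also prove a finite-budget oracle inequality for the weighted number of errors that allows ties, and extend the exponent guarantee to vector observations and plurality votes.

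## 1 Introduction

### 1.1 Problem Overview and Motivation

In the *thresholding bandit* problem (Locatelli et al., 2016), a learner samples $K$ arms sequentially and must then report which means lie above a threshold. The problem arises whenever many noisy decisions share one budget. Examples include Monte Carlo multiple testing (Zhang et al., 2019) and majority voting over the sampled answers of a language model (Wang et al., 2023).

If the distances of the means from the threshold were known, one could compute the best fixed number of samples for each arm. This allocation is the *static oracle*. An adaptive learner must estimate these distances, and the rare events that cause errors also corrupt its estimates. In best-arm identification this difficulty is known to be insurmountable in general: every policy falls behind the static oracle on some instance (Degenne, 2023; Goldberger, 2026).

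For thresholding, the comparison has been unresolved. Ouhamma et al. (2021) obtained a quarter of the oracle's error exponent. In their experiments, however, adaptive policies outperformed the oracle. They accounted for this in a toy problem and left a general theory open. We address the following question.

> Can one policy, with no knowledge of the gaps, match or beat the error exponent of the static oracle on every instance?

We show that it can. The obstacle is that an arm which looks nearly tied absorbs samples and weakens the evidence collected for all the others. Our policy asks for less evidence from an arm as its share of the budget grows. The reduction is chosen so that the improbability of a long delay always pays for the evidence lost elsewhere.

### 1.2 Problem Formulation and Oracle Complexity

There are $K\ge2$ independent arms and a budget $T\ge K$. Arm $k\in[K]$ produces i.i.d. rewards $X_{k,1},X_{k,2},\dots$ with mean $\mu_k$ and
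$$
\mathbb E\, e^{\eta(X_{k,1}-\mu_k)}\le e^{\eta^2/2}\qquad\text{for all }\eta\in\mathbb R .
$$
The threshold is zero. Other known thresholds and noise scales reduce to this case by an affine map of each arm. A *Gaussian instance* has rewards $\mathcal N(\mu_k,1)$, and $\Phi$ denotes the standard normal distribution function.

The label of arm $k$ is $y_k=\operatorname{sgn}\mu_k$, with $\operatorname{sgn}0=1$. Define
$$
\Delta_k:=|\mu_k|,\qquad h_k:=\frac{2}{\Delta_k^2}\in(0,\infty],\qquad H:=\sum_{k=1}^K h_k .
$$

**Policies and Errors.** A policy $\pi$ knows $T$, pulls one arm per round based on past observations, and finally outputs labels $\hat y_1,\dots,\hat y_K$. Write $N_k(t)$ for the number of pulls of arm $k$ in the first $t$ rounds, and $S_k(n):=\sum_{i\le n}X_{k,i}$. Given weights $a_k>0$ that sum to one, the *error probability* and the *weighted risk* are
$$
\mathcal E_T:=\mathbb P(\exists k:\hat y_k\ne y_k),\qquad 
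\mathcal R_T:=\sum_k a_k\,\mathbb P(\hat y_k\ne y_k).
$$
The *error exponent* of $\pi$ on an instance is
$$
E(\pi):=\liminf_{T\to\infty}-\frac1T\log\mathcal E_T .
$$
The weighted risk has the same exponent, since $(\min_k a_k)\mathcal E_T\le\mathcal R_T\le\mathcal E_T$.

**The Static Oracle.** The empirical sign of $n$ samples from arm $k$ is wrong with probability at most $e^{-n/h_k}$. Following Tao et al. (2019) and Ouhamma et al. (2021), the *oracle bound* at budget $B$ is
$$
R^\star(B):=\min\Big\{\sum_k a_ke^{-n_k/h_k}:\ n_k\in[0,\infty),\ \sum_k n_k\le B\Big\}. \tag{1}
$$
Suppose $H<\infty$. Every allocation has $\min_k n_k/h_k\le B/H$, with equality for $n_k=Bh_k/H$. Hence
$$
(\min_k a_k)\,e^{-B/H}\le R^\star(B)\le e^{-B/H}.
$$
On a Gaussian instance the exact error of arm $k$ is $\Phi(-\sqrt{2n_k/h_k})$, so $1/H$ is the true exponent of the best fixed allocation. We call $H\cdot E(\pi)$ the *ratio* of $\pi$ on an instance. The static oracle has ratio one.

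### 1.3 Main Contributions and Results

We introduce *Horizon-Corrected Evidence Sampling* (HCES) and prove that
$$
H\cdot E(\mathrm{HCES})>1\qquad\text{on every instance with }H<\infty .
$$
Theorem 1 gives the gain explicitly. For two arms with equal gaps, the ratio is at least $3/2$.

No policy has a ratio bounded away from one from above on all Gaussian instances (Theorem 3). The best worst-case ratio is therefore exactly one for every $K$.

| Policy | Ratio guaranteed on every instance |
|---|---|
| APT, as analyzed by Locatelli et al. (2016) | $1/32$ |
| Ouhamma et al. (2021) | $1/4$ |
| HCES | $1$, exceeded strictly on each instance |

We also prove a finite-budget comparison with (1) for arbitrary gaps and weights (Theorem 2). It yields
$$
\mathcal E_T\le CK^{5/4}(5+T/H)^5\,e^{-(T-12K)/H}
$$
for an absolute constant $C$. In particular, the minimax exponent is attained without knowing $H$.

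Two further lower bounds delimit the result. Index policies based on the uncorrected statistic $S^2/(2n)$ have worst-case ratio at most $1/2$ (Theorem 4). For binary rewards, if the sub-Gaussian benchmark is replaced by the exact Chernoff benchmark, no policy has worst-case ratio above $2/K$ (Theorem 5).

Finally, Theorem 6 extends the exponent guarantee to vector observations with any finite set of labels.

### 1.4 Related Work

**Thresholding Bandits.** Locatelli et al. (2016) proposed APT, which pulls the arm with the smallest value of $S_k(n)^2/n$. They determined the minimax exponent up to a constant factor. Tao et al. (2019) studied the expected number of errors. Their policy LSA adds a multiple of $\log n$ to the index, which lets it give up on nearly tied arms. Ouhamma et al. (2021) treated weighted errors and analyzed a family of index policies through the level that all indices reach. We borrow both the logarithmic term and this way of organizing the analysis.

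**Adaptive versus Static Designs.** Qin (2022) asked whether fixed-budget best-arm identification has an instance-optimal policy. Degenne (2023) proved that the static oracle cannot be matched everywhere in several identification problems. Goldberger (2026) established this for best-arm identification with three or more arms in exponential families. Imbens et al. (2025) showed that, with three or more Gaussian arms, adaptive designs can dominate the *uniform* allocation in best-arm identification. Our comparator is the allocation tuned to the instance.

**Sequential Analysis.** The statistic $S/\sqrt{n(1-n/T)}$ is familiar from predictive monitoring of a single clinical trial (Spiegelhalter et al., 1986). To our knowledge, its use as an allocation index with the guarantee below is new. Our finite-budget proof also uses the method of mixtures (Robbins and Siegmund, 1970).

**Budgeted Voting.** Feng et al. (2025) and Liu et al. (2026) study how to divide sampled answers among questions in self-consistency decoding. Section 4 gives a prior-free guarantee for that problem.

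## 2 Algorithm and Error Analysis

### 2.1 The Algorithm HCES

After $n$ pulls of arm $k$, with $1\le n<T$, its *evidence* and its *index* are
$$
Z_k(n):=\frac{S_k(n)^2}{2n},\qquad 
I_k(n):=\frac{Z_k(n)}{1-n/T}+\log\frac{n}{a_k}. \tag{2}
$$

**Algorithm 1 (HCES).** *Input:* the budget $T$ and the weights $a_k$, by default $1/K$.

1. Pull each arm once.
2. For $t=K,\dots,T-1$, pull the arm that minimizes $I_k(N_k(t))$, breaking ties by arm number.
3. Output $\hat y_k=\operatorname{sgn}S_k(N_k(T))$ for every $k$.

Since $K\ge2$, no arm receives $T$ pulls, so the indices are always defined.

**Remark 1 (Meaning of the correction).** With Gaussian rewards and a flat prior on $\mu_k$, the predictive law of $S_k(T)$ given $S_k(n)$ is normal with mean $TS_k(n)/n$ and variance $T(T-n)/n$. The predictive probability that the two sums have different signs is
$$
\Phi\Big(-\sqrt{2Z_k(n)/(1-n/T)}\Big).
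$$
Apart from the logarithmic term, HCES thus pulls the arm whose verdict would be most likely to change if it received all $T$ samples. The analysis uses no prior on the means.

### 2.2 Upper Bound Analysis

For $p\in(0,1)$, let
$$
\rho(p):=\begin{cases}\dfrac1{1-p}, & p\le 1/3,\\[2mm] 1+\dfrac{(4p-1)(1-p)}{4p^2}, & p>1/3.\end{cases}
$$
Note that $\rho(p)>1$ throughout $(0,1)$.

**Theorem 1 (HCES Beats the Static Oracle).** *On every instance with $H<\infty$, and for every arm $k$, HCES satisfies*
$$
\liminf_{T\to\infty}-\frac1T\log\mathbb P(\hat y_k\ne y_k)\ \ge\ \frac{\rho(h_k/H)}{H}.
$$
*Consequently, $H\cdot E(\mathrm{HCES})\ge\min_k\rho(h_k/H)>1$.*

The proof rests on two lemmas. For $0\le m<n$, define the *deviation* of a block of samples from arm $j$ by
$$
D_j(m,n):=\frac{\big(S_j(n)-S_j(m)-(n-m)\mu_j\big)^2}{2(n-m)},
$$
and put $D_j(n,n):=0$. Fix an arm $k$. For integers $1\le m\le N<T$ and $0\le n_j<T$ $(j\ne k)$, the *total deviation* is
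$$
D:=D_k(0,m)+D_k(m,N)+\sum_{j\ne k}D_j(0,n_j). \tag{3}
$$

**Lemma 1 (An Error Forces a Large Deviation).** *If HCES mislabels arm $k$, then for some choice of the integers in (3),*
$$
D\ \ge\ \frac{\rho(h_k/H)}{H}\,T-\frac K{h_k}-\log\frac T{a_k}.
$$

**Lemma 2 (Tail of the Total Deviation).** *For each fixed choice of the integers in (3) and each $c\in\mathbb R$,*
$$
\mathbb P(D\ge c)\le T^{(K+1)/2}e^{-(1-1/T)c}.
$$

Both lemmas are proved in Appendix A. Lemma 1 is where the horizon correction matters. Suppose all indices reach a level $\Lambda$, and arm $j$ takes a share $w_j$ of the budget. Up to lower-order terms, each arm $j\ne k$ contributes at least $Tw_j^2/h_j-w_j\Lambda$ to $D$. The mislabeled arm contributes at least $Tw_k/h_k+(1-w_k)\Lambda$. The shares sum to one, so the random level $\Lambda$ cancels.

*Proof of Theorem 1.* There are at most $T^{K+1}$ choices of the integers in (3). By Lemmas 1 and 2 and a union bound,
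$$
\log\mathbb P(\hat y_k\ne y_k)\le-\frac{\rho(h_k/H)}{H}\,T+O(\log T).
$$
This proves the first claim. A union bound over $k$ proves the second. ∎

### 2.3 A Finite-Budget Oracle Inequality

Theorem 1 fixes the instance and lets $T$ grow. It says little when there are many arms or when some gaps are too small to resolve. The next result covers these cases.

Let $n^\star$ be the minimizer in (1), and define
$$
V(B):=\min_{c\in\mathbb R}\sum_{k:\,n_k^\star>0}h_k\Big(\log\frac{a_k}{h_k}-c\Big)^2 .
$$
If all gaps vanish, put $V(B):=0$. This quantity measures how unequal the confidence levels $n_k^\star/h_k$ of the arms sampled by the oracle are.

**Theorem 2 (Oracle Inequality).** *There is an absolute constant $C$ such that the following holds for every instance, all weights and every $B>0$. Let $\ell:=5+\log(1/R^\star(B))$.*

*(a) If $T\ge B+12K$, then HCES satisfies*
$$
\mathcal R_T\le C\ell^5\,e^{V(B)/(4T)}\,R^\star(B).
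$$

*(b) If $T\ge 2B+12K$, then HCES satisfies $\mathcal R_T\le C\ell^5R^\star(B)$.*

The proof is in Appendix B. For a fixed instance, $V(B)$ takes finitely many values, so the exponential factor in (a) tends to one. Part (b) shows that HCES always competes with the oracle at half the budget, however the instance and weights depend on $T$. We have not optimized $C$ or the power of $\ell$.

## 3 Lower Bounds

We give three lower bounds. The first shows that the worst-case ratio of HCES is optimal. The second shows that a sharper analysis of APT or LSA could not reach it. The third concerns the choice of benchmark for non-Gaussian rewards.

### 3.1 Arbitrary Policies

**Theorem 3 (No Uniform Gain over the Oracle).** *Let $K\ge2$ and let $\pi$ be any policy.*

*(a) For all $T$ and $\bar H>0$, the supremum of $\mathcal E_T$ over Gaussian instances with $H\le\bar H$ is at least $\Phi(-\sqrt{2T/\bar H})$. Moreover, the infimum of $H\cdot E(\pi)$ over Gaussian instances with $H<\infty$ is at most one.*

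*(b) Some Gaussian instance with $\max_kh_k/H\le K^{-1/3}$ has $H\cdot E(\pi)\le(1+K^{-1/3})^3$.*

Part (a) uses instances dominated by one hard arm. Part (b) shows that, for large $K$, the constant one remains optimal when no arm dominates. Together with Theorem 2, we obtain the minimax exponent.

**Corollary 1 (Exact Minimax Exponent).** *Let $\mathfrak E_T(\bar H)$ be the infimum over policies of the supremum of $\mathcal E_T$ over instances with $H\le\bar H$. For an absolute constant $C$,*
$$
\Phi\Big(-\sqrt{2T/\bar H}\Big)\le\mathfrak E_T(\bar H)\le CK^{5/4}\big(5+T/\bar H\big)^5e^{-(T-12K)/\bar H}.
$$
*The upper bound is attained by HCES with equal weights, which does not use $\bar H$. In particular, $-T^{-1}\log\mathfrak E_T(\bar H)\to1/\bar H$.*

Both results are proved in Appendix C.

### 3.2 Index Policies without the Horizon Correction

Call a policy *uncorrected* if it follows Algorithm 1 with indices $J_k(n,S_k(n))$ that satisfy
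$$
\Big|J_k(n,s)-\frac{s^2}{2n}\Big|\le c\log(2+n+s^2)
$$
for a constant $c$ independent of $T$. After an increasing transformation of their indices, APT with zero precision parameter and LSA are of this form.

**Theorem 4 (Uncorrected Indices Lose Half).** *On every Gaussian instance with $H<\infty$, every uncorrected policy satisfies*
$$
E(\pi)\le \frac1{2\max_jh_j}.
$$

The proof is in Appendix D. These policies are strictly worse than the static oracle whenever one arm carries more than half of $H$. Their worst-case ratio is at most $1/2$.

### 3.3 Binary Rewards with the Exact Benchmark

Let the rewards take values $\pm1$, with $\mathbb P(X_{k,1}=1)=b_k\in(0,1)\setminus\{1/2\}$. Theorem 1 applies, and $1/H$ is the exponent that Hoeffding's inequality gives for the oracle. By Cramér's theorem, the oracle's exact exponent is $1/H_{\rm kl}$, where
$$
H_{\rm kl}:=\sum_k\frac1{\operatorname{kl}(1/2,b_k)}
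$$
and $\operatorname{kl}$ is the binary relative entropy. The ratio $H_{\rm kl}/H$ tends to one as the gaps tend to zero. For nearly deterministic arms, however, the exact benchmark is out of reach when $K\ge3$.

**Theorem 5 (The Exact Binary Benchmark).** *For every policy, the infimum of $H_{\rm kl}\cdot E(\pi)$ over binary instances is at most $2/K$.*

The proof is in Appendix E. It sends the means to the boundary of the parameter space, as do the Bernoulli lower bounds of Degenne (2023).

## 4 Extensions Beyond Sign Decisions

The proof of Theorem 1 uses little about the real line. Let arm $k$ produce i.i.d. vectors in $\mathbb R^r$ with mean $\mu_k$ and
$$
\mathbb E\,e^{\langle u,X_{k,1}-\mu_k\rangle}\le e^{|u|^2/2}\qquad\text{for all }u\in\mathbb R^r.
$$
Let $g_k$ be a known, nonconstant Borel map from $\mathbb R^r$ to a finite set. The goal is to output $y_k=g_k(\mu_k)$ for every $k$. Define the *depth*
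$$
d_k(x):=\inf\{|x-x'|:g_k(x')\ne g_k(x)\}.
$$
Put $\Delta_k:=d_k(\mu_k)$, and define $h_k$ and $H$ as before. In this model HCES uses
$$
Z_k(n):=\frac n2\,d_k\Big(\frac{S_k(n)}n\Big)^2
$$
in (2), and outputs the label of each final empirical mean.

**Theorem 6 (General Labels).** *If every $\Delta_k$ is positive, the conclusions of Theorem 1 hold in this model.*

The proof is in Appendix F. Suppose the noise is standard Gaussian and each label region lies in the closure of its interior. Then Cramér's theorem shows that $1/H$ is again the exact exponent of the best fixed allocation with these output labels.

**Example 1 (Plurality Votes).** Each of $K$ questions has $r$ possible answers. A pull samples one answer, and the goal is to find the most probable answer to every question. Encode answer $i$ as $\sqrt2\,e_i$, and let $g_k$ select the largest coordinate, with a fixed rule for ties.

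The variable $\langle u,X_{k,1}\rangle$ lies in an interval of length at most $2|u|$, so Hoeffding's lemma gives the sub-Gaussian condition. The depth of $x$ is the difference of its two largest coordinates, divided by $\sqrt2$. Thus $\Delta_k$ is the difference between the two largest answer probabilities.

If the leading answer to a question is ahead by $v$ votes after $n$ samples, its index under equal weights is, up to a common constant,
$$
\frac{Tv^2}{2n(T-n)}+\log n .
$$
Sampling the question of smallest index gives an exponent strictly above that of the Hoeffding bound for the best fixed allocation.

## 5 Conclusion

In fixed-budget thresholding with Gaussian rewards, one gap-free index policy has a better error exponent than the static oracle on every instance with nonzero gaps. The gain cannot be made uniform, and the minimax exponent at complexity $H$ is exactly $1/H$. The same guarantee, measured against the sub-Gaussian oracle bound, holds for all sub-Gaussian rewards and for general labels.

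Two questions remain open. HCES uses the budget $T$, and we do not know whether a policy without this knowledge can have worst-case ratio one. We also do not know whether some policy satisfies Theorem 2(a) without the factor $e^{V(B)/(4T)}$.

---

# Appendix

For HCES, define the *level* reached by the run as
$$
\Lambda:=\max_{K\le t\le T}\ \min_{j}I_j(N_j(t)).
$$
Since $a_j\le1$, both terms in (2) are nonnegative, so $\Lambda\ge0$. The sampling rule gives two facts.

- **(F1)** Every arm $j$ has some $m\le N_j(T)$ with $I_j(m)\ge\Lambda$.
- **(F2)** If $1\le n<N_j(T)$, then $I_j(n)\le\Lambda$.

For (F1), take the count of arm $j$ at a time that attains $\Lambda$. For (F2), arm $j$ had the smallest index when it received pull $n+1$.

The index is unchanged if all rewards of an arm are negated. When analyzing a single arm $k$, we may therefore take $\mu_k=\Delta_k$. An error then implies $S_k(N_k(T))\le0$.

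## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $N=N_k(T)$, take $m$ from (F1) for arm $k$, and let $n_j=N_j(T)-1$ for $j\ne k$. Then
$$
N+\sum_{j\ne k}n_j=T-K+1 .
$$

**Step 1: The other arms.** For real $x,z$ and $w\in[0,1)$,
$$
(x-z)^2-wx^2+\frac{wz^2}{1-w}=\frac{((1-w)x-z)^2}{1-w}\ge0. \tag{4}
$$
Suppose $n_j\ge1$. Put $x=\sqrt{n_j/h_j}$, $z=\sqrt{Z_j(n_j)}$ and $w=n_j/T$. The reverse triangle inequality gives
$$
D_j(0,n_j)\ge(x-z)^2. \tag{5}
$$
By (F2), $z^2/(1-w)\le\Lambda$. Hence (4) yields
$$
D_j(0,n_j)\ge\frac{n_j^2}{Th_j}-\frac{n_j}T\Lambda . \tag{6}
$$
This also holds when $n_j=0$.

**Step 2: The mislabeled arm.** Expanding the squares gives
$$
D_k(0,m)+D_k(m,N)=\frac N{h_k}-\Delta_kS_k(N)+Z_k(m)+\frac{(S_k(N)-S_k(m))^2}{2(N-m)},
$$
where the last term is absent if $m=N$. Since $S_k(N)\le0$,
$$
D_k(0,m)+D_k(m,N)\ge\frac N{h_k}+Z_k(m). \tag{7}
$$
By the choice of $m$, and because $\Lambda\ge0$,
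$$
Z_k(m)\ge\Big(1-\frac mT\Big)\Big(\Lambda-\log\frac m{a_k}\Big)\ge\Big(1-\frac NT\Big)\Lambda-\log\frac T{a_k}. \tag{8}
$$

**Step 3: Cancellation of the level.** Combine (6), (7) and (8). The total coefficient of $\Lambda$ is $(K-1)/T\ge0$, so
$$
D\ge\frac N{h_k}+\sum_{j\ne k}\frac{n_j^2}{Th_j}-\log\frac T{a_k}.
$$
Let $v=\min\{1/h_k,\ 2/(H-h_k)\}$. Then $N/h_k\ge vN$ and $n_j^2/(Th_j)\ge vn_j-v^2Th_j/4$. Therefore
$$
D\ge T\Big(v-\frac{(H-h_k)v^2}4\Big)-vK-\log\frac T{a_k}.
$$
The bracket equals $1/(H-h_k)$ if $h_k\le H/3$, and $(5h_k-H)/(4h_k^2)$ otherwise. In both cases it equals $\rho(h_k/H)/H$. Finally, $vK\le K/h_k$. ∎

*Proof of Lemma 2.* The blocks in (3) are disjoint. Thus $D=|Y|^2/2$, where $Y\in\mathbb R^{K+1}$ lists their centered and normalized sums and satisfies $\mathbb Ee^{\langle u,Y\rangle}\le e^{|u|^2/2}$. Let $\zeta$ be an independent standard Gaussian vector, and let $\beta=1-1/T$. Then
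$$
\mathbb Ee^{\beta D}=\mathbb Ee^{\sqrt\beta\langle \zeta,Y\rangle}\le\mathbb Ee^{\beta|\zeta|^2/2}=T^{(K+1)/2}.
$$
Markov's inequality completes the proof. ∎

## B Proof of Theorem 2

We replace the union bound over sample counts by one supermartingale for each arm. Throughout, $C$ and $c$ denote positive absolute constants. We assume that some gap is positive, since otherwise $R^\star(B)=1$ and the claim is trivial.

### B.1 The Oracle at a Given Level

For $\lambda\in\mathbb R$, put
$$
L_k(\lambda):=\Big(\lambda+\log\frac{a_k}{h_k}\Big)_+,\qquad \tilde h_k(\lambda):=\min\{h_k,a_ke^\lambda\}.
$$
Call arm $k$ *active* at $\lambda$ if $L_k(\lambda)>0$. Define
$$
B_\lambda:=\sum_{\rm active}h_kL_k(\lambda),\qquad A_\lambda:=\sum_{\rm active}h_k,
$$
$$
R_\lambda:=\sum_ka_ke^{-L_k(\lambda)},\qquad H_\lambda:=\sum_k\tilde h_k(\lambda)=e^\lambda R_\lambda .
$$
Note that $A_\lambda\le H_\lambda$. We also set $L_k(-\infty)=0$ and $R_{-\infty}=1$.

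The function $B_\lambda$ is continuous with range $[0,\infty)$. By the Karush–Kuhn–Tucker conditions, the minimizer in (1) at budget $B_\lambda$ gives $h_kL_k(\lambda)$ samples to each active arm and none to the others. Hence $R^\star(B_\lambda)=R_\lambda$. The active set grows with $\lambda$, so $V(B_\lambda)$ is nondecreasing.

**Lemma 3 (Budget versus Risk).** *For $\lambda\le\lambda_0$,*
$$
B_{\lambda_0}-B_\lambda\ge H_\lambda\log\frac{R_\lambda}{R_{\lambda_0}},\qquad B_\lambda\le H_\lambda\log\frac1{R_\lambda}.
$$

*Proof.* Except at finitely many points, $B'_\lambda=A_\lambda$ and $R'_\lambda=-e^{-\lambda}A_\lambda$. Thus $dB_\lambda=H_\lambda\,d\log(1/R_\lambda)$. Integrate over $[\lambda,\lambda_0]$ and over $(-\infty,\lambda]$, using that $H_\lambda$ is nondecreasing. ∎

### B.2 The Time to Reach a Level

Put $I_k(T):=\infty$, and let
$$
\tau_k(\lambda):=\min\{n\ge1:I_k(n)\ge\lambda\}\le T .
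$$
This time depends only on the rewards of arm $k$. By (F1) and (F2),
$$
\Lambda\ge\lambda\ \Rightarrow\ \tau_k(\lambda)\le N_k(T),\qquad 
\Lambda<\lambda\ \Rightarrow\ N_k(T)\le\tau_k(\lambda). \tag{9}
$$

Given $\lambda$ and $\theta>0$, put $\psi_k:=0$ for inactive arms. For active arms, we use one of two choices:

- **(I)** $\psi_k:=h_k(\theta T+L_k(\lambda))^2/(4T)$.
- **(II)** $\psi_k:=2\theta h_kL_k(\lambda)$, allowed only if $\theta h_k\le1/2$ and $h_kL_k(\lambda)\le T/2$.

**Lemma 4 (Delay Bound).** *Let $\delta\in(0,1)$ and $c_\delta:=4+\log(1/\delta)$. For either choice of $\psi_k$,*
$$
\mathbb E\,e^{\theta(1-\delta)\tau_k(\lambda)}\le\exp\big\{\psi_k+\theta\big(3+c_\delta\tilde h_k(\lambda)\big)\big\}.
$$

*Proof.* We drop the subscript $k$ and the argument $\lambda$. For an inactive arm, the logarithmic term in (2) gives $\tau\le\lceil ae^\lambda\rceil\le1+\tilde h$, and the claim follows. Now suppose $L>0$, so that $\tilde h=h$.

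**Step 1: A linear boundary.** For $1\le n<\tau$, we have $S(n)^2<2n(1-n/T)(L+\log(h/n))$. Since $2n\log(h/n)\le h$, it follows that
$$
S(n)\le\sqrt{2n(1-n/T)L}+\sqrt h\qquad(0\le n<\tau).
$$
Let $q>0$ be the unique solution of
$$
\theta=\frac{q}{(1+q)h}+\frac{qL}T, \tag{10}
$$
and put $\eta=\Delta q/(1+q)$. By the AM–GM inequality,
$$
\eta\sqrt{2n(1-n/T)L}\le\frac{\eta^2n}{2q}+qL\Big(1-\frac nT\Big).
$$
Also, $\eta\Delta-\eta^2/2-\eta^2/(2q)=q/((1+q)h)$. Combining these facts,
$$
-\eta(S(n)-n\Delta)-\frac{\eta^2n}2\ge\theta n-qL-\eta\sqrt h\qquad(0\le n<\tau). \tag{11}
$$
Equation (10) also gives $\eta\le\theta\sqrt{2h}$ and $\eta^2/2\le\theta$.

**Step 2: The last increment.** Write $\log_+=\max\{\log,0\}$. Let
$$
b=\sqrt{2\log_+(2\sqrt h/\delta)},\qquad \xi_i=X_i-\Delta,\qquad \xi_i'=\min\{\xi_i,b\}.
$$
The sub-Gaussian tail bound gives
$$
\mathbb E(\xi_i-b)_+\le\int_b^\infty e^{-x^2/2}dx\le\sqrt{\pi/2}\,e^{-b^2/2}\le\frac\delta{\sqrt{2h}} .
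$$
Hence
$$
\mathbb Ee^{-\eta\xi_i'}\le\mathbb Ee^{-\eta\xi_i}+\eta\,\mathbb E(\xi_i-b)_+\le e^{\eta^2/2+\delta\theta}.
$$
Thus $M_n=\exp\{-\eta\sum_{i\le n}\xi_i'-(\eta^2/2+\delta\theta)n\}$ is a supermartingale, and $\mathbb EM_\tau\le1$.

Apply (11) at $n=\tau-1$, using $\xi_i'\le\xi_i$ for $i<\tau$ and $\xi'_\tau\le b$. This gives
$$
\log M_\tau\ge\theta(1-\delta)\tau-qL-\theta\big(2+\sqrt2\,h+\sqrt{2h}\,b\big).
$$
Moreover,
$$
\sqrt{2h}\,b\le\sqrt{2h\log_+h}+2\sqrt{h\log(2/\delta)}\le h+1+h\log(2/\delta).
$$
Since $\sqrt2+1+\log2<4$, we obtain
$$
\mathbb Ee^{\theta(1-\delta)\tau}\le\exp\{qL+\theta(3+c_\delta h)\}.
$$

**Step 3: The bound $qL\le\psi$.** By (10) and the AM–GM inequality,
$$
\theta T+L=\frac{Tq}{h(1+q)}+(1+q)L\ge2\sqrt{TqL/h},
$$
which proves the bound for choice (I). Under choice (II), $q/(1+q)\le\theta h\le1/2$, so $q\le2\theta h$. ∎

### B.3 A Wrong Label after Reaching a Level

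Let $\mathcal G_k$ be the $\sigma$-field generated by the complete reward sequences of the arms other than $k$. Whether arm $k$ receives pull $n+1$ is determined by $\mathcal G_k$ and its first $n$ rewards. So, conditionally on $\mathcal G_k$, the count $N_k(T)$ is a bounded stopping time for arm $k$.

**Lemma 5 (Wrong-Label Bound).** *Suppose $L':=L_k(\lambda')>1$ and $h_kL'\le T$. Put $N=N_k(T)$ and*
$$
G(n):=\frac n{h_k}+\Big(1-\frac nT\Big)L'\,\mathbf 1\{n\le h_kL'\}.
$$
*Then*
$$
\mathbb E\big[e^{G(N)}\mathbf 1\{\hat y_k\ne y_k,\ \Lambda\ge\lambda'\}\,\big|\,\mathcal G_k\big]\le C(L')^{3/2}.
$$

*Proof.* Drop the subscript $k$, and let $\nu=\tau(\lambda')$. Define
$$
Q_n:=\frac12+\frac12\int_{\mathbb R}e^{\eta S(n)-\eta^2n/2}\frac{\sqrt h\,d\eta}{\pi(1+h\eta^2)},\qquad W_n:=e^{-\Delta S(n)+n/h}\,Q_{n\wedge\nu}.
$$
For every real $\eta$, the sub-Gaussian condition gives
$$
\mathbb E\exp\{(\eta-\Delta)X_i-(\eta^2-\Delta^2)/2\}\le1.
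$$
The process $W_n$ is a mixture of products of such factors, with the predictable parameter $\eta\mathbf 1\{i\le\nu\}$ at step $i$. It is therefore a supermartingale with $W_0=1$, and $\mathbb E[W_N\mid\mathcal G_k]\le1$.

On the event in the statement, $S(N)\le0$ and $\nu\le N<T$. Hence $W_N\ge e^{N/h}Q_\nu$. If $N>hL'$, then $Q_\nu\ge1/2$ gives $W_N\ge e^{G(N)}/2$.

Now suppose $N\le hL'$. Put $x=\nu/h\le L'$ and $z=(1-\nu/T)(L'-\log x)_+$. The definition of $\nu$ gives $|S(\nu)|\ge\sqrt{2\nu z}$. Restrict the integral to those $\eta$ that have the sign of $S(\nu)$ and satisfy
$$
\sqrt{2z}\le|\eta|\sqrt\nu\le\sqrt{2z}+1.
$$
On this interval the exponent is at least $z-1/2$. Its Cauchy mass is at least $\sqrt x/(\pi(x+4z+2))$.

Since $h\le T$ and $x\log x\ge-1/e$,
$$
z\ge\Big(1-\frac\nu T\Big)L'-\log x+\frac hT\,x\log x\ge\Big(1-\frac NT\Big)L'-\log x-\frac1e.
$$
Since $z\le L'+\log_+(1/x)$ and $x\le L'$, we also have $\sqrt x\,(x+4z+2)\le10(L')^{3/2}$. Therefore
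$$
Q_\nu\ge\frac{c\,e^{(1-N/T)L'}}{\sqrt x\,(x+4z+2)}\ge\frac{c\,e^{(1-N/T)L'}}{10(L')^{3/2}} .
$$
In both cases $e^{G(N)}\le C(L')^{3/2}W_N$ on the event, which proves the lemma. ∎

**Lemma 6 (Risk within a Range of Levels).** *Let $-\infty\le\lambda'\le\lambda$ with $B_\lambda\le T$. Put*
$$
\bar R:=CR_{\lambda'}\Big(1+\log\frac1{R_{\lambda'}}\Big)^{3/2},\qquad u:=\delta T+3K+c_\delta H_\lambda .
$$
*Then*
$$
\sum_ka_k\mathbb P(\hat y_k\ne y_k,\ \Lambda\ge\lambda')\le\bar R, \tag{12}
$$
*and, for every $\theta>0$ and either choice of the $\psi_j$,*
$$
\sum_ka_k\mathbb P(\hat y_k\ne y_k,\ \lambda'\le\Lambda<\lambda)\le\bar R\,\exp\Big\{\sum_j\psi_j-\theta(T-u)\Big\}. \tag{13}
$$

*Proof.* Fix $k$. Write $h=h_k$, $L=L_k(\lambda)$, $L'=L_k(\lambda')\le L$, $N=N_k(T)$ and
$$
\epsilon_k:=C(1+L')^{3/2}e^{-L'}.
$$
We claim that
$$
\mathbb P(\hat y_k\ne y_k,\ \Lambda\ge\lambda')\le\epsilon_k, \tag{14}
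$$
$$
\mathbb E\big[e^{\theta(1-\delta)N}\mathbf 1\{\hat y_k\ne y_k,\ \lambda'\le\Lambda<\lambda\}\,\big|\,\mathcal G_k\big]\le\epsilon_k\,e^{\psi_k+\theta(3+c_\delta\tilde h_k(\lambda))}. \tag{15}
$$
If $L'\le1$, then $\epsilon_k\ge1$ for $C\ge e$. So (14) is trivial, and (15) follows from (9) and Lemma 4.

If $L'>1$, Lemma 5 applies, because $hL'\le B_\lambda\le T$. The same inequality shows that $G(n)\ge L'$ for all $n\le T$, which gives (14). For (15), it suffices to check that
$$
\theta n-G(n)+L'\le\psi_k\qquad(0\le n\le T).
$$

- Under choice (I), put $w=n/T$. In both cases of its definition, $G(n)\ge wn/h+(1-w)L'$. The left side is thus at most $w(\theta T+L)-w^2T/h\le\psi_k$.
- Under choice (II), for $n\le hL'$ the left side equals $n(\theta+L'/T-1/h)\le0$. For $n>hL'$ it equals $L'-n(1/h-\theta)\le\theta hL'\le\psi_k$.

This proves the claim. On $\{\Lambda<\lambda\}$, (9) gives $N+\sum_{j\ne k}\tau_j(\lambda)\ge T$. On this event, therefore,
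$$
1\le\exp\Big\{\theta(1-\delta)\Big(N+\sum_{j\ne k}\tau_j(\lambda)-T\Big)\Big\}.
$$
Condition on $\mathcal G_k$ and use (15). Then apply Lemma 4 to the independent times $\tau_j(\lambda)$, $j\ne k$. We obtain
$$
\mathbb P(\hat y_k\ne y_k,\ \lambda'\le\Lambda<\lambda)\le\epsilon_k\exp\Big\{\sum_j\psi_j-\theta(T-u)\Big\}.
$$

It remains to show that $\sum_ka_k\epsilon_k\le\bar R$. The numbers $a_ke^{-L_k(\lambda')}/R_{\lambda'}$ form a probability vector under which $e^{L_k(\lambda')}$ has mean $1/R_{\lambda'}$. The function $(1+\log x)^{3/2}$ is concave on $[1,\infty)$, so Jensen's inequality gives the bound. ∎

### B.4 Summing over Levels

Let $R^\star=R^\star(B)$, $\delta=1/\ell\le1/5$ and $i_{\max}=\lfloor\log(1/R^\star)\rfloor$. Choose $\lambda_0$ with $B_{\lambda_0}=B$. By continuity, there are levels $\lambda_0>\lambda_1>\dots>\lambda_{i_{\max}}$ with $R_{\lambda_i}=e^iR^\star$. Put $\lambda_{i_{\max}+1}=-\infty$.

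Let $P_i$ be the smaller of one and the infimum, over $\theta$ and the allowed choices of $\psi_j$, of the exponential factor in (13) at $\lambda=\lambda_i$. Apply (12) to $\{\Lambda\ge\lambda_0\}$, and the better of (12) and (13) to each event $\{\lambda_{i+1}\le\Lambda<\lambda_i\}$. This gives
$$
\mathcal R_T\le C\ell^{3/2}R^\star\Big(1+\sum_{i=0}^{i_{\max}}e^{i+1}P_i\Big). \tag{16}
$$
Fix $i$ and write $\lambda=\lambda_i$. By Lemma 3 and the definition of $\ell$,
$$
B-B_\lambda\ge iH_\lambda,\qquad\delta B_\lambda\le H_\lambda,\qquad\delta i\le1. \tag{17}
$$

**Part (a).** Let $F=T-B_\lambda\ge12K+iH_\lambda$. By (17), $u\le\delta F+3K+(c_\delta+1)H_\lambda$. Hence
$$
F-2u\ge(1-2\delta)F-6K-2(c_\delta+1)H_\lambda\ge(i-2c_\delta-4)H_\lambda. \tag{18}
$$
We claim that
$$
P_i\le\exp\Big\{-i+2c_\delta+4+\frac{V(B)}{4T}\Big\}. \tag{19}
$$
This is trivial if $i\le2c_\delta+4$. Otherwise, (18) gives $F>2u$. If no arm is active, letting $\theta\to\infty$ shows that $P_i=0$.

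If some arm is active, put $\bar L=B_\lambda/A_\lambda$, the $h$-weighted mean of the active $L_j(\lambda)$. Under choice (I),
$$
\sum_j\psi_j=\frac{A_\lambda(\theta T+\bar L)^2+V(B_\lambda)}{4T}.
$$
Choose $\theta$ so that $\theta T=2(T-u)/A_\lambda-\bar L$. This is positive because $T-u>B_\lambda$. Then
$$
\sum_j\psi_j-\theta(T-u)=-\Big(1-\frac uT\Big)\frac{F-u}{A_\lambda}+\frac{V(B_\lambda)}{4T}\le-\frac{F-2u}{H_\lambda}+\frac{V(B)}{4T},
$$
where we used $F\le T$ and $A_\lambda\le H_\lambda$. Together with (18), this proves (19).

Since $e^{2c_\delta}=e^8\ell^2$ and $i_{\max}+1\le\ell$, inserting (19) into (16) proves part (a).

**Part (b).** Take $\theta=1/(2H_\lambda)$. Choice (II) is allowed, since each active arm has $h_j\le H_\lambda$ and $h_jL_j(\lambda)\le B\le T/2$. It gives $\sum_j\psi_j=2\theta B_\lambda$.

Let $F=T-2B_\lambda\ge12K+2iH_\lambda$. By (17), $u\le\delta F+3K+(c_\delta+2)H_\lambda$, so $F-u\ge(2i-c_\delta-4)H_\lambda$. Therefore
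$$
P_i\le e^{-\theta(F-u)}\le e^{-i+c_\delta/2+2}.
$$
Inserting this into (16) proves part (b). ∎

## C Proofs of Theorem 3 and Corollary 1

We use the following standard inequality (Kaufmann et al., 2016, Lemma 1). Suppose two instances differ only in arm $k$, whose reward laws $P^\circ$ and $P'$ are mutually absolutely continuous. Then every event $A$ determined by the run satisfies
$$
\mathbb E^\circ[N_k(T)]\,\mathrm{KL}(P^\circ\|P')\ge\operatorname{kl}\big(\mathbb P^\circ(A),\mathbb P'(A)\big)\ge\mathbb P^\circ(A)\log\frac1{\mathbb P'(A)}-\log2. \tag{20}
$$

**Lemma 7 (Replacing One Arm).** *Let $P^\circ$ and $P'$ be as above, with positive and negative mean respectively. Suppose $E(\pi)>0$ when all arms have law $P^\circ$. Then, for some $k$, replacing the law of arm $k$ by $P'$ gives an instance with*
$$
E(\pi)\le\frac{\mathrm{KL}(P^\circ\|P')}K.
$$

*Proof.* Some arm $k$ has $\mathbb E^\circ N_k(T)\le T/K$ for infinitely many $T$. Apply (20) along these budgets with $A=\{\hat y_k=1\}$. We have $\mathbb P^\circ(A)\to1$, and $A$ is an error on the modified instance. ∎

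*Proof of Theorem 3.* (a) Fix $\Delta,M>0$, and consider the two Gaussian instances with means $(\pm\Delta,M,\dots,M)$. Give the learner the first $T$ rewards of every arm. By the Neyman–Pearson lemma, the average error on arm 1 over the two instances is at least $\Phi(-\Delta\sqrt T)$. Both instances have
$$
H=\frac2{\Delta^2}+\frac{2(K-1)}{M^2}.
$$
For any $\Delta>\sqrt{2/\bar H}$, this is at most $\bar H$ when $M$ is large. Letting $\Delta\downarrow\sqrt{2/\bar H}$ proves the first claim.

One of the two instances has error at least $\Phi(-\Delta\sqrt T)$ for infinitely many $T$. On that instance, $H\cdot E(\pi)\le1+(K-1)\Delta^2/M^2$. Letting $M\to\infty$ proves the second claim.

(b) If $E(\pi)=0$ on the instance $(1,\dots,1)$, that instance has the required properties. Otherwise, put $\varepsilon=K^{-1/3}$ and apply Lemma 7 with $P^\circ=\mathcal N(1,1)$ and $P'=\mathcal N(-\varepsilon,1)$. The resulting instance has
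$$
E(\pi)\le\frac{(1+\varepsilon)^2}{2K},\qquad\max_kh_k=2K\varepsilon,\qquad2K\le H\le2K(1+\varepsilon).
$$
Both claims follow. ∎

*Proof of Corollary 1.* The lower bound is Theorem 3(a). For $C\ge1$, the upper bound exceeds one if $T\le12K$ or $T/\bar H<\log(eK)$. So assume neither holds.

Apply Theorem 2(a) with $a_k=1/K$ and $B=T-12K$. Let $A$ be the sum of $h_k$ over the arms that the oracle samples, and put $p_k=h_k/A$ for these arms. Since $\log^2x$ is concave on $[e,\infty)$,
$$
V(B)\le A\sum_kp_k\log^2(e/p_k)\le\bar H\log^2(eK).
$$
Hence $e^{V(B)/(4T)}\le(eK)^{1/4}$. The function $x(5+\log(1/x))^5$ is increasing on $(0,1]$, and $R^\star(B)\le e^{-B/\bar H}$. The claim now follows from $\mathcal E_T\le K\mathcal R_T$. ∎

## D Proof of Theorem 4

Let arm $j$ maximize $h_j$, write $\Delta=\Delta_j$, and fix $k\ne j$. We describe the argument for positive $\mu_j$ and $\mu_k$. For other signs, reflect the events below. Fix $\varepsilon>0$ and define
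$$
A_1:=\Big\{\big|S_j(n)-n\Delta/2\big|\le\sqrt{2n\log(4T)}\ \text{ for all }n\le T\Big\},
$$
$$
A_2:=\Big\{-1\le X_{k,1}+(1+\varepsilon)\Delta\sqrt T/2\le0\Big\}.
$$

If arm $j$ had mean $\Delta/2$, a union bound would give $A_1$ probability at least $1/2$. The likelihood ratio of mean $\Delta$ against mean $\Delta/2$ is $\exp\{\Delta S_j(T)/2-3T\Delta^2/8\}$. On $A_1$ it is at least $e^{-T\Delta^2/8-o(T)}$. Thus
$$
\mathbb P(A_1)\ge e^{-T\Delta^2/8-o(T)}.
$$
The event $A_2$ is independent of $A_1$, and the Gaussian density gives $\mathbb P(A_2)=e^{-(1+\varepsilon)^2T\Delta^2/8+o(T)}$.

On $A_1$, the index of arm $j$ never exceeds $T\Delta^2/8+o(T)$. On $A_2$, the index of arm $k$ after its first pull is at least $(1+\varepsilon)^2T\Delta^2/8-o(T)$. For large $T$, on $A_1\cap A_2$, arm $k$ is therefore never pulled again. Its only reward is negative, so it is mislabeled.

Hence $E(\pi)\le(1+(1+\varepsilon)^2)\Delta^2/8$. Letting $\varepsilon\downarrow0$ gives $E(\pi)\le\Delta^2/4=1/(2h_j)$. ∎

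## E Proof of Theorem 5

We may assume that $E(\pi)>0$ on every binary instance, since otherwise the infimum is zero. Let $\varepsilon,\varepsilon'\in(0,1/2)$. Apply Lemma 7 with success probability $1-\varepsilon'$ for $P^\circ$ and $\varepsilon$ for $P'$. Since $\operatorname{kl}(1-\varepsilon',\varepsilon)\le\log(1/\varepsilon)$, some instance satisfies
$$
H_{\rm kl}\cdot E(\pi)\le\frac{\log(1/\varepsilon)}K\left(\frac1{\operatorname{kl}(1/2,\varepsilon)}+\frac{K-1}{\operatorname{kl}(1/2,1-\varepsilon')}\right).
$$
We have $\operatorname{kl}(1/2,b)=-\tfrac12\log(4b(1-b))$. Letting $\varepsilon'\downarrow0$ and then $\varepsilon\downarrow0$, the right side tends to $2/K$. ∎

## F Proof of Theorem 6

Define the deviations $D_j(m,n)$ with squared Euclidean norms. The proof of Lemma 2 applies with $Y\in\mathbb R^{(K+1)r}$, and gives the prefactor $T^{(K+1)r/2}$. The proof of Lemma 1 used the form of the decision problem only in (5) and (7). It remains to verify these two inequalities.

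**Two properties of the depth.** The label is constant on the open ball of radius $d(x)$ around $x$. Therefore
$$
g(x)\ne g(x')\quad\Longrightarrow\quad|x-x'|\ge d(x)+d(x'). \tag{21}
$$
Moreover, $d$ is 1-Lipschitz. For points with different labels this follows from (21). For points with the same label, both depths are distances to the same set.

**Inequality (5).** With $\bar x=S_j(n_j)/n_j$, the Lipschitz property gives
$$
D_j(0,n_j)=\frac{n_j}2|\bar x-\mu_j|^2\ge\frac{n_j}2\big(\Delta_j-d_j(\bar x)\big)^2=\Big(\sqrt{n_j/h_j}-\sqrt{Z_j(n_j)}\Big)^2 .
$$

**Inequality (7).** Write $\bar x_n=S_k(n)/n$. Since $\bar x_N$ has the wrong label, (21) gives
$$
|\bar x_N-\mu_k|^2\ge\Delta_k^2+d_k(\bar x_N)^2.
$$
This proves (7) if $m=N$. If $m<N$, put $\gamma=|\bar x_m-\bar x_N|$. Decomposing the two block means around $\bar x_N$,
$$
D_k(0,m)+D_k(m,N)=\frac N2|\bar x_N-\mu_k|^2+\frac{mN\gamma^2}{2(N-m)}\ge\frac N{h_k}+\frac12\Big(Nd_k(\bar x_N)^2+\frac{mN\gamma^2}{N-m}\Big).
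$$
Since $\frac1N+\frac{N-m}{mN}=\frac1m$, the Cauchy–Schwarz inequality bounds the last bracket below by
$$
m\big(d_k(\bar x_N)+\gamma\big)^2\ge m\,d_k(\bar x_m)^2=2Z_k(m).
$$
This proves (7). The proof of Theorem 1 now applies without change. ∎
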